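\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\II{\mathbb{I}}
\def\RR{\mathbb{R}}
\def\dd{{\rm d}}
\def\tr{\mathop{\rm tr}}
\def\Var{\mathop{\rm Var}}

\begin{document}
\title{On Nonparametric Estimation of Hidden Telegraph Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-state process with independent sojourn times is observed in white
Gaussian noise on $[0,T]$. The two sojourn time densities are unknown functions
of Sobolev smoothness $k$. The minimax integrated squared error is shown to have
order $T^{-2k/(2k+5)}$ at every signal-to-noise ratio, and the exact constant of
the local minimax risk is found. This constant is attained by a one-step
correction of a method of moments estimator computed on a short learning
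interval. The mean switching rates, which are $\sqrt T$-estimable in the Markov
model, have here minimax mean squared error of order $T^{-(2k+1)/(2k+4)}$.
\end{abstract}

\section{Introduction}

Suppose that we observe a trajectory $X^T=(X_t,0\le t\le T)$ of
\begin{equation}
\label{model}
\dd X_t=Y_t\,\dd t+\dd W_t,\qquad X_0=0 .
\end{equation}
The signal $Y$ is stationary, is independent of the Wiener process $W$, and
switches between two known levels $y_1\ne y_2$. Its successive sojourn times are
independent, and those spent at $y_i$ have density $f_i$. We have to estimate
$f=(f_1,f_2)^\top$ as $T\to\infty$.

Khasminskii and Kutoyants \cite{KK18} studied the Markov case
$f_1(u)=\lambda e^{-\lambda u}$, $f_2(u)=\mu e^{-\mu u}$. They estimated
$(\lambda,\mu)$ by the method of moments on a learning interval $[0,T^\delta]$,
$\delta>1/2$, and proved, for a sufficiently weak signal, that one scoring step
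makes this estimator efficient. Here we allow the switching rates to be unknown
functions of the time elapsed since the last switch, and ask how accurately the
switching mechanism can then be recovered. For densities with $k$ square
integrable derivatives the answer is as follows.
\begin{enumerate}
\item The local minimax risk in $L^2(0,A)$ at a point $f^0$ behaves as
$\Pi(f^0)\,T^{-2k/(2k+5)}$, with the constant $\Pi$ given in \eqref{Pi}
(Theorems \ref{T2} and \ref{T3}). For a directly observed signal the order would
be $T^{-2k/(2k+1)}$. Thus white noise of any level costs as much as two
differentiations.
\item The constant is attained by a method of moments estimator on
$[0,T^\delta]$, $\delta>2k/(2k+1)$, followed by one correction step (Theorems
\ref{T1} and \ref{T2}).
\item The reciprocals of the mean sojourn times, which equal $(\lambda,\mu)$ in
the Markov case, cannot be estimated with the rate $\sqrt T$, even in an
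arbitrarily small neighbourhood of a Markov model. Their minimax risk has order
$T^{-(2k+1)/(2k+4)}$ (Theorem \ref{T4}).
\end{enumerate}

The two differentiations come from the two ends of a sojourn. Moving a jump of
$Y$ acts on the observations as a derivative with respect to the noise. Hence the
score of a perturbation $H''$ of $f$ reduces, after integration by parts at both
ends, to a double stochastic integral of $H$. Its random kernel is a posterior
intensity of sojourns, and the second moments of this kernel determine $\Pi$.

Parametric estimation of Markov signals in white noise is studied in
\cite{Ch09}, \cite{KK18}, \cite{Kut23}. In discrete time, hidden semi-Markov
models are treated in \cite{BL08}, and minimax rates for the emission densities
of a hidden Markov chain are obtained, up to a logarithm, in \cite{DGL16}.
Recovering sojourn time distributions when brief sojourns go undetected is a
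classical problem for ion channel records. It is usually handled there with a
parametric model and a fixed dead time, see \cite{CHS96}. The closest
nonparametric work is that of Goldenshluger \cite{G15}, who estimates the service
time distribution of an $M/G/\infty$ queue by differentiating the empirical
covariance, and proves a lower bound for a related Gaussian model. Our
preliminary estimator also differentiates moment functions. We know of no earlier
minimax rate for the sojourn time densities in \eqref{model}.

Several tools are borrowed. The scheme with a learning interval comes from
\cite{KK18}. The linear filter and the least favourable prior are those of Pinsker
\cite{P80}, in the form suited to inverse problems \cite{CT02}. The local
formulation of the risk follows \cite{Go91}, \cite{DK02}, and the use of the van
Trees inequality follows \cite{GL95}. The weighting of moment equations is
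Hansen's \cite{H82}. Scores were represented by Skorokhod integrals, in another
setting, by Gobet \cite{Gb01}.

\section{Problem statement and auxiliary results}

Put $b=y_1-y_2$. Subtracting $y_2t$ from $X_t$, we assume that $y_1=b$, $y_2=0$.
We write $i'=3-i$ and $b_i=y_i-y_{i'}$. All processes are extended to $t\in\RR$,
and ${\cal X}$ is the $\sigma$-algebra generated by $X$. Let $F_i$ and $m_i$ be
the distribution function and the mean of $f_i$, and let
\[
\bar F_i=1-F_i,\qquad \nu=(m_1+m_2)^{-1},\qquad \bar Y=\Ex Y_0=b\nu m_1 .
\]
The index $f$ in $\Pb_f,\Ex_f$ is often omitted, and $\|\cdot\|$ is the $L^2$ norm.

Fix an integer $k\ge2$ and positive numbers $c_0<c_1$, $c_2$, $A$, $B$, $Q$. Let
$\Theta_0$ be the set of pairs of Lipschitz probability densities on $[0,\infty)$
such that
\begin{equation}
\label{class}
c_0\le f_i/\bar F_i\le c_1,\qquad |f_i'|\le c_2f_i ,
\end{equation}
and let $\Theta=\{f\in\Theta_0:\|f^{(k)}\|\le B\}$. Since
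$e^{-c_1u}\le\bar F_i(u)\le e^{-c_0u}$, both sets are compact in the uniform norm.
Call $f^0\in\Theta$ an {\it inner point} if \eqref{class} holds for it with a
larger $c_0$ and smaller $c_1,c_2$, and if $\|(f^0)^{(k)}\|+\sqrt Q\le B$. Put
\[
\Sigma_\varepsilon=\left\{f\in\Theta:\ \|f-f^0\|_\infty\le\varepsilon,\
\|(f-f^0)^{(k)}\|^2\le Q\right\}.
\]
The normalized risk of an estimator $\hat f$ based on $X^T$ is
\[
{\cal R}_T(\hat f,f)=T^{\frac{2k}{2k+5}}\,\Ex_f\int_0^A|\hat f(u)-f(u)|^2\dd u .
\]
Constants $c,C>0$ never depend on $T$ or $f$.

For $s\le t$ let $\Pb^i_{s,t}$ be the following law. The signal equals $y_i$ on
$[s,t]$. To the left of $s$ and to the right of $t$ it consists of independent
alternating sojourns, beginning on each side with a complete sojourn in the state
$i'$. The process $X$ is given by \eqref{model}. Define
\begin{equation}
\label{info}
R_i(u)=\nu\,\frac{\dd\Pb^i_{0,u}}{\dd\Pb}\bigg|_{\cal X},\qquad
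\II(f,u)=b^4\,\Ex_fR(u)R(u)^\top .
\end{equation}
Lemma \ref{L3} shows that $\II$ is well defined, continuous and positive definite.
By \eqref{campbell} below, $f_i(u)R_i(u)$ is the posterior intensity of sojourns
in the state $i$ which start at $0$ and have length $u$. The constant of our
problem is
\begin{gather}
\label{Pi}
\Pi(f)=\frac{2k+5}{5}\,Q^{\frac5{2k+5}}\bigl(\gamma V(f)\bigr)^{\frac{2k}{2k+5}},\\
V(f)=\int_0^A\tr\II(f,u)^{-1}\dd u,\qquad \gamma=\frac{k}{\pi(k+5)(2k+5)} .\nonumber
\end{gather}

We need three elementary properties of the signal, valid for $f\in\Theta_0$.
\begin{enumerate}
\item On $[0,T]$, a path with jumps $t_1<\dots<t_n$, $n\ge1$, and successive
states $i_0,\dots,i_n$ has density
\begin{equation}
\label{lik}
\nu\,\bar F_{i_0}(t_1)\,f_{i_1}(t_2-t_1)\cdots f_{i_{n-1}}(t_n-t_{n-1})\,
\bar F_{i_n}(T-t_n).
\end{equation}
The constant path $y_i$ has probability $\nu m_i-\nu\int_0^T\bar F_i$. Summing
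over the sojourns $[s,t]$ in the state $i$, we obtain Campbell's formula
\begin{equation}
\label{campbell}
\Ex\Bigl[\phi\sum_{[s,t]}g(s,t)\Bigr]
=\nu\iint_{s<t}g(s,t)f_i(t-s)\,\Ex^i_{s,t}\phi\;\dd s\,\dd t .
\end{equation}
As $f_i\le c_1$, a sum of $n$ independent sojourn times is at most $x$ with
probability at most $(c_1x)^n/n!$.

\item The state together with the age of the current sojourn is a Markov process.
From any initial point its law at time 1 dominates a fixed multiple of the
Lebesgue measure on $\{1\}\times(0,1/2)$, as is seen from paths with one or two
jumps. By Doeblin's theorem, the conditional law of this process after $t+r$,
given its past up to $t$, is within $Ce^{-cr}$ of the stationary law in total
variation. Let $Z_t$ consist of the state, the age and the residual time at $t$.
The residual time exceeds $r/2$ with probability at most $e^{-c_0r/2}$. Hence $Z$
is strongly mixing at an exponential rate, uniformly on $\Theta_0$.

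\item Let $J$ be a bounded interval and let $Y^-,Y^+$ be the parts of $Y$ to the
left and to the right of it. Write $z=(i,a,j,r)$ for the state and age at the
left end and the state and residual time at the right end. A path $y$ on $J$
leading from $i$ to $j$ is given by its $n\ge0$ jump times. Let $\dd y$ be the sum
over $n$ of the Lebesgue measures of these times. By \eqref{lik}, the law of $Y$ is
\begin{equation}
\label{glue}
w_J(z,y)\,\dd y\;\Pb(\dd Y^-)\,\Pb(\dd Y^+),\qquad
w_J=\frac{\prod f_{\rm state}({\rm length})}{\nu\bar F_i(a)\bar F_j(r)},
\end{equation}
the product being over the sojourns which meet $J$. For $n\ge1$ we have
$c_0^{n+1}e^{-c_1|J|}\le\nu w_J\le c_1^{n+1}$. Put
\[
\Lambda_J(y)=\exp\Bigl\{\int_Jy_r\,\dd X_r-\frac12\int_Jy_r^2\,\dd r\Bigr\},
\qquad \kappa_J=\int\Lambda_J(y)\,w_J(z,y)\,\dd y .
\]
Keeping only the paths with one or two jumps, we get for every $z$
\begin{equation}
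\label{kappa}
\kappa_J\ge\kappa_J^0:=c\exp\{-2|b|\,{\rm osc}_JX\},\qquad c=c(|J|).
\end{equation}
\end{enumerate}

Let $D_r$ be the Malliavin derivative with respect to $W$, with $Y$ held fixed.
Let ${\cal I}_1$ and ${\cal I}_2$ be the adjoints of $D$ and $D^2$, that is, the
single and double Skorokhod integrals \cite[Section 1.3]{N06}. Fix $L>0$. A random
vector field $U(s,t)$ is called {\it local} if $U(s,t)$ is a function of $Z$ and
of the increments of $W$ on $[s-L,s+L]$, and if the fourth moments of $U$, $D_rU$,
$D_rD_{r'}U$ are bounded uniformly in $s,t,r,r'$ and $f\in\Theta_0$.

\begin{lemma}
\label{L1}
Let $U$ be local, let the bounded row vector $G$ vanish outside $[0,L]$, and let
$\chi:\RR\to[0,1]$ vanish outside an interval of length $T\ge1$. Put
$v(s,t)=\chi(s)G(t-s)U(s,t)$. Then each of the quantities
\begin{gather*}
\Bigl|\Ex({\cal I}_2v)^2-\Ex\iint v^2\Bigr|,\qquad \Var\iint v,\\
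\Ex\Bigl({\cal I}_1\int v(\cdot,t)\,\dd t\Bigr)^2,\qquad
\Ex\Bigl({\cal I}_1\int v(s,\cdot)\,\dd s\Bigr)^2
\end{gather*}
is at most $CT\|G\|_1^2$.
\end{lemma}

{\bf Proof.} Let $\tilde v$ be the symmetrization of $v$, so that
${\cal I}_2v={\cal I}_2\tilde v$. Duality and the relation
$D_r{\cal I}_1g=g(r)+{\cal I}_1D_rg$, applied twice, give
\begin{align*}
\Ex({\cal I}_2\tilde v)^2=2\Ex\iint\tilde v^2
&+4\Ex\int_{\RR^3}D_r\tilde v(s,t)\,D_s\tilde v(r,t)\\
&+\Ex\int_{\RR^4}D_rD_{r'}\tilde v(s,t)\,D_sD_t\tilde v(r,r').
\end{align*}
The first term equals $\Ex\iint v^2$, because $v=0$ for $s>t$. The expected
integrands in the other two are bounded by $C|G(|t-s|)|\,|G(|t-r|)|$ and
$C|G(|t-s|)|\,|G(|r'-r|)|\,{\bf 1}_{\{|r-s|\le2L\}}$, and $t$ ranges over an
interval of length $T+L$. This proves the first bound.

The variables $g(s)=\int v(s,t)\,\dd t$ have $L^4$ norms at most $C\|G\|_1$. We use
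property 2 and Davydov's inequality
$|{\rm cov}(\xi,\xi')|\le C\alpha^{1/2}\|\xi\|_4\|\xi'\|_4$, where $\alpha$ is the
strong mixing coefficient \cite{D68}. The covariance of $g(s)$ and $g(s')$ is
then at most $C\|G\|_1^2e^{-c|s-s'|}$, which gives the second bound. The last two
follow from $\Ex({\cal I}_1g)^2\le\Ex\int g^2+\Ex\iint(D_rg(s))^2$ and locality.
$\square$

Next we define signed measures $\Pb^{i,\alpha\beta}_{s,t}$,
$\alpha,\beta\in\{0,1\}$. Start from $\Pb^i_{s,t}$. If $\alpha=1$, replace the law
$f_{i'}(x)\dd x$ of the length of the first sojourn to the left of $s$ by
\[
\dd f_{i'}=f_{i'}(0)\,\delta_0(\dd x)+f'_{i'}(x)\,\dd x ,
\]
where $\delta_0$ is the unit mass at zero. If $\beta=1$, do the same to the right
of $t$.

\begin{lemma}
\label{L2}
Let $L\ge A+2$, $0\le t-s\le A+1$ and $J=(s-L,s+L)$. On the $\sigma$-algebra
${\cal X}\vee\sigma(Y_r,r\notin J)$ the measure $\nu\Pb^{i,\alpha\beta}_{s,t}$ has
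a density $R_i^{\alpha\beta}(s,t)$ with respect to $\Pb$, and this density is a
local field.
\end{lemma}

{\bf Proof.} We have $|\dd f_{i'}|\le c_1\delta_0+c_2f_{i'}\dd x$. So the variation
of $\Pb^{i,\alpha\beta}_{s,t}$ is dominated by a bounded combination of laws under
which independent sequences of sojourns start from $s$ and $t$. Under such a law
the age $x$ at $s+L$ is at most $L$, and the residual time has conditional density
\[
f_j(x+r)/\bar F_j(x)\le c_1e^{c_1L}\bar F_j(r).
\]
The stationary density of $(j,r)$ is $\nu\bar F_j(r)$, and the later sojourns have
their usual law. The left end is symmetric. Therefore
\[
\nu\Pb^{i,\alpha\beta}_{s,t}(\dd Y)=w^{\alpha\beta}(z,\dd y)\,\Pb(\dd Y^-)\,\Pb(\dd Y^+),
\]
where the signed kernel $w^{\alpha\beta}$ has total variation at most $C$.
Comparison with \eqref{glue} gives
\begin{equation}
\label{ratio}
R_i^{\alpha\beta}(s,t)=\kappa_J^{-1}\int\Lambda_J(y)\,w^{\alpha\beta}(z,\dd y).
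\end{equation}
This is a function of $z$ and of the increments of $X$ on $J$. Since
$D_r\Lambda_J(y)=y_r\Lambda_J(y)$ for $r\in J$ and $|y_r|\le|b|$, the ratio and
its first two derivatives are bounded by
$C(\kappa_J^0)^{-1}\int\Lambda_J\,\dd|w^{\alpha\beta}|$. Given $Y$, the process $X$
is a Wiener process with bounded drift. Hence $\Lambda_J(y)$ and $1/\kappa_J^0$
have uniformly bounded conditional moments of every order, and the inequalities of
Minkowski and Cauchy--Schwarz finish the proof. $\square$

We approximate $\II$ from both sides. For the upper approximation put
\[
R^L_i(u)=R_i^{00}(0,u),\qquad \II^L(f,u)=b^4\,\Ex_fR^L(u)R^L(u)^\top .
\]
For the lower one choose distinct $\varphi_1,\varphi_2,\ldots\in C_c^\infty(\RR)$
such that, for every integer $l\ge1$, those supported in $(-l,l)$ are dense in
$L^2(-l,l)$. Let ${\cal E}(s)$ be the column of the $n$ statistics
\[
{\cal E}_j(s)=\exp\Bigl\{\int\varphi_j(r-s)\,\dd X_r-\frac12\|\varphi_j\|^2\Bigr\},
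\qquad j\le n .
\]
Let $\Gamma_f=\Ex_f{\cal E}(0){\cal E}(0)^\top$, let $M_f(u)$ be the $n\times2$
matrix with entries $b^2\nu\,\Ex^i_{0,u}{\cal E}_j(0)$, and put
\[
\II_n(f,u)=M_f(u)^\top\Gamma_f^{-1}M_f(u).
\]
The matrix $\Gamma_f$ is invertible, because distinct exponentials are linearly
independent and the law of $X$ is locally equivalent to the Wiener measure.

\begin{lemma}
\label{L3}
The densities $R_i(u)$ exist. The matrices $\II_n\le\II\le\II^L$ are continuous on
$\Theta_0\times[0,A+1]$, and $\II$ is positive definite. Uniformly on this set,
$\II_n\to\II$ as $n\to\infty$ and $\II^L\to\II$ as $L\to\infty$. Every derivative
of $M_f(u)$ in $u$ is bounded uniformly in $f$.
\end{lemma}

{\bf Proof.} By Lemma \ref{L2}, $R(u)$ exists and equals
$\Ex[R^L(u)|{\cal X}]$. The variables $R^L(u)$ form a square integrable reverse
martingale for ${\cal G}_L={\cal X}\vee\sigma(Y_r,|r|\ge L)$. So
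$\II^L\downarrow\II$ will follow once we show that
$\bigcap_L{\cal G}_L={\cal X}$ up to null sets. One-sided identities of this kind
are proved in \cite{vH09}. We use the domination argument known from
one-dimensional Gibbs measures.

Let $\xi$ be the path of $Y$ on $[-L,L]$ and $\zeta$ its path outside
$(-L-1,L+1)$. Let $J_-,J_+$ be the two unit intervals between them, and let
$\Omega_L$ be the event that $Y$ jumps in $(-L,L)$. On $\Omega_L$ no sojourn meets
both intervals, so \eqref{glue} holds for the three separated parts of the path
with the factor $w_{J_-}w_{J_+}$. Hence, on $\Omega_L$, the conditional law of
$(\xi,\zeta)$ given ${\cal X}$ has the form
\[
\varrho(\xi,\zeta)\,\sigma_1(\dd\xi)\,\sigma_2(\dd\zeta),\qquad
\varrho=\frac{\kappa_{J_-}\kappa_{J_+}}{\kappa^0_{J_-}\kappa^0_{J_+}}\ge1 .
\]
Here the measures $\sigma_1,\sigma_2$ depend on $X$, and the product of their
masses is at most 1. Put ${\cal B}=\Omega_L\cap\{\varrho\le N\}$. For
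${\cal A}\in\bigcap_L{\cal G}_L$ and ${\cal A}'\in{\cal X}\vee\sigma(\xi)$ we get
\[
\Pb({\cal A}'{\cal B}|{\cal X})\,\Pb({\cal A}{\cal B}|{\cal X})
\le N^2\sigma_1({\cal A}')\,\sigma_2({\cal A})\le N^2\,\Pb({\cal A}{\cal A}'|{\cal X}).
\]
The laws of $\kappa_{J_\pm}/\kappa^0_{J_\pm}$ do not depend on $L$. So for each
$\eta>0$ there is $N$ with $\Pb({\cal B})\ge1-\eta$ for all large $L$. Let
$L\to\infty$ and choose ${\cal A}'$ so that it approximates ${\cal A}^c$. Then
$\Ex[\Pb({\cal A}^c|{\cal X})\Pb({\cal A}|{\cal X})]\le2\eta$. Thus
$\Pb({\cal A}|{\cal X})\in\{0,1\}$, as required.

For $R_i^L(u)$, the integral in \eqref{ratio} is that of $\Lambda_Jw_J/f_i(u)$ over
the paths having the sojourn $[0,u]$ in the state $i$, with respect to their other
jump times. For fixed $z$ and $X$, this integral and $\kappa_J$ are continuous in
$(f,u)$ by dominated convergence: the term with $l\ge1$ integrated jump times is
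at most $C^l/l!$, with $C$ depending on $X$. The joint law of $z$ and the
increments of $X$ on $J$ has density $\nu^2\bar F_i(a)\bar F_j(r)\kappa_J$ with
respect to a fixed measure. By Scheff\'e's lemma it is continuous in $f$ in total
variation. As the fourth moments of $R^L$ are bounded, $\II^L$ is continuous.

We have $\Ex[{\cal E}_j(0)|Y]=\exp\int\varphi_jY$. Under $\Pb^i_{0,u}$,
\[
\int\varphi_jY=\int_{-\infty}^0\varphi_jY+y_i\int_0^u\varphi_j
+\int_0^\infty\varphi_j(u+r)Y_{u+r}\,\dd r ,
\]
and the laws of $(Y_{-r})_{r>0}$ and $(Y_{u+r})_{r>0}$ do not depend on $u$. This
bounds the derivatives of $M_f$. Scheff\'e's lemma gives the continuity of $M_f$
and $\Gamma_f$ in $f$, hence that of $\II_n$.

The matrix $\II_n$ is the Gram matrix of the projections of $b^2R_i(u)$ on the
span of ${\cal E}_1(0),\dots,{\cal E}_n(0)$. The sequence ${\cal E}_j(0)$ is total
in $L^2({\cal X},\Pb)$. Indeed, a variable orthogonal to it is orthogonal to
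$\exp\int\varphi\,\dd X$ for all compactly supported $\varphi\in L^2$, and vanishes
by the uniqueness of Laplace transforms. So $\II_n\uparrow\II$. The quadratic form
of $\II$ is therefore both upper and lower semicontinuous, and Dini's theorem
gives the uniform convergence.

Finally, $R_1(u)$ and $R_2(u)$ both have mean $\nu$. If they were linearly
dependent, $\Pb^1_{0,u}$ and $\Pb^2_{0,u}$ would coincide on ${\cal X}$. This is
impossible, since $x^{-1}\Ex^i_{0,u}(X_{u+x}-X_u)\to y_{i'}$ as $x\downarrow0$.
$\square$

\section{Method of moments estimator}

Both our estimators are built from weighted covariances. A {\it weight} $U(s)$ is
the constant 1, a process $\int\varphi(r-s)\,\dd X_r$ with
$\varphi\in C_c^\infty$, or the vector ${\cal E}(s)$. Put
\[
\bar U(s)=\Ex[U(s)|Y],\qquad C^U_f(u)=\Ex_f\,\bar U(0)Y_0Y_u .
\]
For an interval $\Delta$ with $|\Delta|\ge1$, and a bounded row vector $G$
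vanishing outside $[0,L]$, define the statistic
\[
\hat C^U_\Delta[G]=|\Delta|^{-1}\,{\cal I}^X_2v,\qquad
v(s,t)={\bf 1}_\Delta(s)\,G(t-s)\,U(s).
\]
Here ${\cal I}_2^X$ is the double Skorokhod integral computed as if $X$ were a
Wiener process. For $U=1$ it is the iterated It\^o integral
$\iint v\,\dd X_s\dd X_t$. Since $\dd X=\dd W+Y\dd t$,
\[
{\cal I}_2^Xv={\cal I}_2v+{\cal I}_1\Bigl(\int v(\cdot,t)Y_t\,\dd t
+\int v(s,\cdot)Y_s\,\dd s\Bigr)+\iint v(s,t)Y_sY_t\,\dd s\,\dd t .
\]
For elementary $v$ this follows by applying twice the formula
${\cal I}_1(\xi g)=\xi\int g\,\dd W-\int g(r)D_r\xi\,\dd r$, and in general by
approximation. The fields $U(s)$, $U(s)Y_s$, $U(s)Y_t$, $U(s)Y_sY_t$ are local
for large $L$. So Lemma \ref{L1} yields
\begin{gather}
\label{mean}
\Ex_f\hat C^U_\Delta[G]=\int G\,C^U_f,\\
\label{var}
\bigl(|\Delta|\Var\hat C^U_\Delta[G]\bigr)^{1/2}
\le\Bigl(\int G\;\Ex_f[U(0)U(0)^\top]\,G^\top\Bigr)^{1/2}+C\|G\|_1 .
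\end{gather}
The statistic is linear in $G$ and continuous in mean square. When $G$ depends
smoothly on a parameter, we take a version which is smooth in that parameter.

Let $\Pb^i$ be the law of the process which enters the state $i$ at time 0, with
independent sojourns on both sides. Put $p(u)=\Pb^1(Y_u=b)$ and
$q(u)=\Pb^2(Y_u=b)$. Fix a smooth probability density $\varphi_0$ with support in
$(0,1/(4c_1))$, and a kernel $K_0\in C_c^\infty(0,1)$ with integral 1 and zero
moments of orders $1,\dots,k$. We use the two weights
\[
U_1(s)=1,\qquad U_2(s)=\int\varphi_0(s-r)\,\dd X_r
\]
and the two functions
\[
\rho_1=b^2\nu\,(p-q),\qquad
\rho_2=b^3\nu\Bigl(p\int\varphi_0q-q\int\varphi_0p\Bigr).
\]
Fix $\ell\ge1/(4c_1)$. Given the observations $X^S$ with $S$ large, put
$\Delta=[S/4,S/2]$, $h=S^{-1/(2k+5)}$, $G_u(x)=h^{-1}K_0((x-u)/h)$ and
\begin{equation}
\label{rhohat}
\hat\rho_j(u)=\hat C_\Delta^{U_j}[G_u']-\hat C_\Delta^{U_j'}[G_u],
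\qquad 0\le u\le\ell .
\end{equation}
The method of moments estimator $\tilde f_S$ is the first element $g$ of a fixed
dense sequence in $\Theta$ at which
\[
\Bigl|\frac{X_S}S-\bar Y(g)\Bigr|+\sum_{j=1}^2\sup_{0\le u\le\ell}
|\hat\rho_j(u)-\rho_j(g,u)|
\]
is within $1/S$ of its infimum. We measure its error by
\[
d_\ell(\tilde f,f)=|\tilde\nu-\nu|+|\bar Y(\tilde f)-\bar Y(f)|
+\max_i\sup_{0\le u\le\ell}|\tilde F_i(u)-F_i(u)| .
\]

\begin{theorem}
\label{T1}
For all large $S$,
\[
\sup_{f\in\Theta}\Ex_f\,d_\ell(\tilde f_S,f)^2\le C\,S^{-\frac{2k+1}{2k+5}} .
\]
\end{theorem}

{\bf Proof.} Multiply
$\dd(\bar U_j(s)Y_s)=\bar U_j'(s)Y_s\dd s+\bar U_j(s)\dd Y_s$ by $Y_t$, $t>s$, and
take expectations. Jumps of each sign occur at the rate $\nu$. The past and the
future of a jump are independent, and $\bar U_j(s)$ depends only on the past. Also
$\Ex^1Y_{-x}=bq(x)$ and $\Ex^2Y_{-x}=bp(x)$. We obtain
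\[
-\bigl(C_f^{U_j}\bigr)'=C_f^{U_j'}+\rho_j ,
\]
so that $\Ex\hat\rho_j(u)=\int G_u\rho_j$ by \eqref{mean}.

Conditioning on the first sojourn gives the renewal equations
\begin{equation}
\label{renewal}
p=1-F_1+f_1*q,\qquad q=f_2*p ,
\end{equation}
whence $p'=-f_1+f_1*q'$ and $q'=f_2+f_2*p'$. Gronwall's lemma bounds $p',q'$ on
$[0,\ell+1]$. Repeated use of $(f_i*g)'=f_i(0)g+f_i'*g$ shows that $p,q$, and
therefore $\rho_1,\rho_2$, are bounded in $H^{k+1}(0,\ell+1)$, uniformly on
$\Theta$. Taylor's formula and \eqref{var} now give
\begin{equation}
\label{pointwise}
|\Ex\hat\rho_j(u)-\rho_j(u)|^2\le Ch^{2k+1},\quad
\Var\hat\rho_j(u)\le\frac C{Sh^3},\quad \Var\hat\rho_j'(u)\le\frac C{Sh^5}.
\end{equation}
Apply the inequality $\sup g^2\le\ell^{-1}\|g\|^2+2\|g\|\,\|g'\|$ on $[0,\ell]$ to
$g=\hat\rho_j-\Ex\hat\rho_j$. We get
\[
\Ex\sup_{[0,\ell]}|\hat\rho_j-\rho_j|^2\le Ch^{2k+1}+\frac C{Sh^4}
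\le CS^{-\frac{2k+1}{2k+5}} .
\]
By mixing, $\Ex(X_S/S-\bar Y)^2\le C/S$. By the definition of $\tilde f_S$, the
bound of the theorem therefore holds for $\bar Y(\tilde f_S)-\bar Y(f)$ and for the
uniform norms of $\rho_j(\tilde f_S,\cdot)-\rho_j(f,\cdot)$.

It remains to invert the moment equations. As $p(0)=1$ and $q(0)=0$,
\[
\nu=\frac{\rho_1(0)}{b^2},\qquad
q=\frac{\rho_2(0)\rho_1/\rho_1(0)-\rho_2}{b\int\varphi_0\rho_1},\qquad
p=q+\frac{\rho_1}{\rho_1(0)} .
\]
On the support of $\varphi_0$ we have $p\ge3/4$ and $q\le1/4$. Thus the
denominators are separated from zero, and $(\nu,p,q)$ is a Lipschitz function of
$(\rho_1,\rho_2)$ in the uniform norm on $[0,\ell]$. Finally, \eqref{renewal} gives
\begin{align*}
F_1-\tilde F_1&=-(p-\tilde p)+\tilde f_1*(q-\tilde q)+(F_1-\tilde F_1)*q',\\
F_2-\tilde F_2&=(q-\tilde q)-\tilde f_2*(p-\tilde p)-(F_2-\tilde F_2)*p',
\end{align*}
and Gronwall's lemma completes the proof. $\square$

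\section{One-step estimator}

Fix $\delta\in(\frac{2k}{2k+1},1)$. By Lemma \ref{L3}, for all large $n$ the
matrices $\II_n$ are uniformly positive definite. For such $n$ write
$C_f=C_f^{\cal E}$ and
\[
a_f(u)=\II_n(f,u)^{-1}M_f(u)^\top\Gamma_f^{-1},\qquad
V_n(f)=\int_0^A\tr\II_n(f,u)^{-1}\dd u .
\]
The $2\times n$ matrix $a_f$ has uniformly bounded derivatives on $[0,A+1]$, and
\begin{equation}
\label{a}
a_fM_f={\rm Id},\qquad a_f\Gamma_fa_f^\top=\II_n^{-1}.
\end{equation}
Choose $\ell\ge\max\{2A+2,1/(4c_1)\}$ so that $\varphi_1,\dots,\varphi_n$ are
supported in $(-\ell/2,\ell/2)$.

We also need a kernel $K_n\in C_c^\infty(-r_n,r_n)$ with integral 1 and zero
moments of orders $1,\dots,k$ such that, with
$\hat K_n(\omega)=\int e^{{\rm i}\omega x}K_n(x)\dd x$,
\begin{equation}
\label{kernel}
|1-\hat K_n(\omega)|\le\Bigl(1+\frac1n\Bigr)|\omega|^k,\qquad
\|K_n''\|^2\le\Bigl(1+\frac1n\Bigr)\frac{2k}5\,\gamma .
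\end{equation}
To construct it, note that
$\frac1{2\pi}\int\omega^4(1-|\omega|^k)_+^2\dd\omega=\frac{2k}5\gamma$. Approximate
$(1-|\omega|^k)_+$ from above by a smooth even compactly supported function which
is at most 1 and equals 1 near zero. Cut off its inverse Fourier transform far from
the origin, and restore the moments by adding a small smooth function of compact
support.

Let $\tilde f=\tilde f_{T^\delta}$ be the estimator of Theorem \ref{T1} on the
learning interval. Put
\[
\tilde a=a_{\tilde f},\qquad
h=\Bigl(\frac{\gamma V_n(\tilde f)}{QT}\Bigr)^{\frac1{2k+5}},\qquad
h_0=\frac h{\ln T},\qquad \Delta=[2T^\delta,T-T^\delta],
\]
\[
g_u(x)=\begin{cases}h^{-1}K_n((x-u)/h),& r_nh\le u\le A,\\
h_0^{-1}K_0((x-u)/h_0),& 0\le u<r_nh.\end{cases}
\]
For large $T$ we have $g_u\in C_c^\infty(0,A+1)$. The one-step estimator is
\begin{equation}
\label{onestep}
f^\star_{n,T}(u)=\int g_u\tilde f+\hat C^{\cal E}_\Delta\bigl[(g_u\tilde a)''\bigr]
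-\int(g_u\tilde a)''\,C_{\tilde f},
\end{equation}
with both components truncated to $[0,c_1]$. The statistic $\hat C$ is applied row
by row, with $\tilde f$ frozen at its value, which lies in a countable set.

\begin{theorem}
\label{T2}
There is a function $n(T)\to\infty$, not depending on $f^0$, such that the
estimator $f^\star_T=f^\star_{n(T),T}$ satisfies
$\limsup_T\sup_{f\in\Theta}{\cal R}_T(f_T^\star,f)<\infty$ and, at every inner point
$f^0$,
\[
\lim_{\varepsilon\to0}\ \limsup_{T\to\infty}\ \sup_{f\in\Sigma_\varepsilon}
{\cal R}_T(f^\star_T,f)\le\Pi(f^0).
\]
\end{theorem}

One step suffices because of the next lemma: $C_f''$ is linear in $f$, with
coefficients which are Lipschitz in the weak distance $d_\ell$.

\begin{lemma}
\label{L4}
On $(0,A+1)$ we have $C_f''=M_ff+N_f$, where for $f,\tilde f\in\Theta_0$
\[
\sup_u|M_f(u)-M_{\tilde f}(u)|+\sup_u|N_f(u)-N_{\tilde f}(u)|\le C\,d_\ell(\tilde f,f).
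\]
\end{lemma}

{\bf Proof.} Consider one component, so that
$\bar U(s)=\exp\int\varphi_j(r-s)Y_r\dd r$. Under $\Pb^i$ let $\tau_1,\tau_2,\dots$
be the sojourn times to the right of 0 and $\tau_{-1},\tau_{-2},\dots$ those to the
left. Define
\[
\Phi_{im}(u)\,\dd u=\Ex^i\bigl[\bar U(0);\ \tau_1+\dots+\tau_m\in\dd u\bigr].
\]
The mixed derivative of $\bar U(s)Y_sY_t$ is the measure
$\bar U(s)\,\dd Y_s\dd Y_t+\bar U'(s)Y_s\,\dd s\,\dd Y_t$. The product of two jumps
separated by $m$ sojourns is $(-1)^mb^2$. Taking expectations on $\{s<t\}$, we
find
\[
C_f''(u)=\nu b^2\sum_i\sum_{m\ge1}(-1)^{m-1}\Phi_{im}(u)
-\nu\sum_ib_i\,\Ex^i\bigl[\bar U'(-u)Y_{-u}\bigr].
\]
The terms with $m=1$ give $M_ff$. Let $N_f$ be the sum of the others, and write
$d=d_\ell(\tilde f,f)$.

Let $\Psi$ be $\bar U(0)$ or $\bar U'(-u)Y_{-u}$. It is bounded and depends only on
the signal on $(-\ell,\ell)$. Regard it as a function of a single $\tau_l$. It is
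constant for $\tau_l>\ell$. It does not depend on $\tau_l$ at all unless the nearer
sojourns on the same side of 0 have total length less than $\ell$.

Increasing $\tau_l$ shifts all the farther jumps. So for $\psi\in C_c^\infty$ the
derivative of $\int\psi Y$ in $\tau_l$ is $b$ times an alternating sum of values of
$\psi$ at ordered points, and is bounded by $|b|\,\|\psi'\|_1$. Hence $\bar U(0)$
and $\bar U'(-u)$ are Lipschitz in $\tau_l$ with a fixed constant. The total
variation of $Y_{-u}$ in $\tau_l$ is at most $|b|$ times the number of jumps which
can pass through $-u$. By property 1, the conditional mean of this number given
the nearer sojourns is at most $e^{c_1\ell}$.

If $\psi$ is constant beyond $\ell$, then $|\int\psi\,(f_i-\tilde f_i)|$ is at most
$d$ times the total variation of $\psi$. Replacing the laws of the $\tau_l$ one at
a time, we conclude that
\[
|\Ex^i_f\Psi-\Ex^i_{\tilde f}\Psi|\le Cd\sum_{l\ge0}\frac{(c_1\ell)^l}{l!}\le Cd .
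\]
The same argument bounds by $Cd$ the change of
\[
\Psi_f(x)=\Ex_f^i[\bar U(0)\,|\,\tau_1=x_1,\dots,\tau_m=x_m],
\]
uniformly in $m$ and $x$. Since $|\nu-\tilde\nu|\le d$, this settles $M_f$ and the
last sum in $C_f''$.

For $m\ge2$, $\Phi_{im}(u)$ is the integral of $\Psi_f(x)\prod_lf_{i_l}(x_l)$ over
$x_1+\dots+x_m=u$. Replacing $\Psi_f$ by $\Psi_{\tilde f}$ changes it by at most
$Cd\,(c_1\ell)^{m-1}/(m-1)!$. To replace one density factor, pair it with a second
factor $g$ and fix the remaining $m-2$ variables. The inner integral has the form
\[
\int_0^w(f_{i_l}-\tilde f_{i_l})(x)\,g(w-x)\,\Psi_{\tilde f}\;\dd x,\qquad w\le\ell .
\]
Both $g$ and $\Psi_{\tilde f}$ are bounded and Lipschitz in $x$, so integration by
parts bounds it by $Cd$. In total $\Phi_{im}$ changes by at most
$Cd\,m(c_1\ell)^{m-2}/(m-2)!$, which is summable in $m$. $\square$

{\bf Proof of Theorem \ref{T2}.} First fix $n$. All estimates below are uniform in
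$f\in\Theta$, and $h$ is of exact order $T^{-1/(2k+5)}$. For large $T$ and frozen
$\tilde f$, the statistic $\hat C_\Delta^{\cal E}$ uses only the increments of $X$
on $[\frac32T^\delta,T]$. The loss is bounded. So by property 2 we may treat these
increments as independent of $\tilde f$, at the cost of an error
$O(e^{-cT^\delta})$. We then drop the truncation and condition on $\tilde f$.

{\it The mean.} By \eqref{mean}, \eqref{a} and Lemma \ref{L4}, the conditional mean
of \eqref{onestep} is
\[
\int g_u\bigl[\tilde f+\tilde a(C_f''-C_{\tilde f}'')\bigr]
=\int g_uf+\int g_u\tilde a\bigl[(M_f-M_{\tilde f})f+N_f-N_{\tilde f}\bigr].
\]
The last term is bounded by $Cd_\ell(\tilde f,f)$. By Theorem \ref{T1} and the
choice of $\delta$, its mean square is
$O(T^{-\delta(2k+1)/(2k+5)})=o(T^{-2k/(2k+5)})$.

{\it The smoothing error.} On $[0,r_nh]$ the $L^2$ norm of $\int g_uf-f(u)$ is
$O(h_0^k)=o(h^k)$. For the remaining interval, extend $f$ to the negative axis by
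its Taylor polynomial of degree $k-1$ at 0. Besides \eqref{kernel}, the vanishing
moments give $|1-\hat K_n(\omega)|\le C|\omega|^{k+1}$. By Plancherel's identity,
for large $T$ the $L^2$ norm on $[r_nh,A]$ is at most $h^kB_n(f)$, where
\[
B_n(f)=\Bigl\|\min\Bigl\{1+\frac1n,\frac{|\omega|}n\Bigr\}\,
{\cal F}f^{(k)}(\omega)\Bigr\|\le2B
\]
and ${\cal F}$ is the unitary Fourier transform.

{\it The variance.} For $u\ge r_nh$ we have
$(g_u\tilde a)''=g_u''\,\tilde a(u)+O(h^{-2})$ on an interval of length $O(h)$, and
$\|(g_u\tilde a)''\|_1=O(h^{-2})$. By \eqref{var}, the conditional variances of the
two components sum to at most
\[
\frac1{|\Delta|h^5}\Bigl[\|K_n''\|^2\tr\bigl(\tilde a(u)\Gamma_f\tilde a(u)^\top\bigr)
+O(h^{1/2})\Bigr].
\]
The interval $[0,r_nh]$ contributes $O(h\,T^{-1}h_0^{-5})=o(h^{2k})$ to the
integrated variance.

By property 1, $d_\ell(\tilde f,f)=0$ implies $\Gamma_{\tilde f}=\Gamma_f$. Both
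$d_\ell$ and $\Gamma$ are continuous and $\Theta$ is compact. So Theorem \ref{T1}
gives $\Gamma_{\tilde f}-\Gamma_f\to0$ in probability, and then Lemma \ref{L4}
gives $V_n(\tilde f)-V_n(f)\to0$ in probability. These variables are bounded. By
\eqref{a}, \eqref{kernel} and the definition of $h$, the integrated variance is at
most $[(1+\frac1n)\frac{2k}5Q+o(1)]h^{2k}$, where $o(1)$ tends to zero in mean.

We have proved that there is $T_n$ such that for all $T\ge T_n$ and $f\in\Theta$
\begin{equation}
\label{fixedn}
{\cal R}_T(f^\star_{n,T},f)\le\Bigl(\frac{\gamma V_n(f)}Q\Bigr)^{\frac{2k}{2k+5}}
\Bigl[B_n(f)^2+\Bigl(1+\frac1n\Bigr)\frac{2k}5Q\Bigr]+\frac1n .
\end{equation}
Take $T_n$ increasing to infinity and $n(T)=\max\{n:T_n\le T\}$. By Lemma \ref{L3},
$V_n\to V$ uniformly and $V$ is continuous. This gives the first assertion. For
$f\in\Sigma_\varepsilon$ we have $B_n(f)\le(1+\frac1n)\sqrt Q+B_n(f^0)$, and
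$B_n(f^0)\to0$ by dominated convergence. So the upper limit in $T$ is at most
$\sup_{\Sigma_\varepsilon}\Pi(f)$, which tends to $\Pi(f^0)$. $\square$

\section{Lower bounds}

In this section the infima are taken over all estimators based on $X^T$.

\begin{theorem}
\label{T3}
At every inner point $f^0$ and for every $\varepsilon>0$,
\[
\liminf_{T\to\infty}\ \inf_{\hat f}\ \sup_{f\in\Sigma_\varepsilon}
{\cal R}_T(\hat f,f)\ge\Pi(f^0).
\]
Hence $\Pi(f^0)$ is the exact local minimax constant, and $f_T^\star$ is
asymptotically efficient.
\end{theorem}

\begin{theorem}
\label{T4}
Let $\vartheta(f)=(1/m_1,1/m_2)$, and let
$f^0=(\lambda e^{-\lambda u},\mu e^{-\mu u})^\top$ be an inner point. For every
$\varepsilon>0$ and all large $T$,
\[
c\,T^{-\frac{2k+1}{2k+4}}
\le\inf_{\hat\vartheta}\sup_{f\in\Sigma_\varepsilon}\Ex_f|\hat\vartheta-\vartheta(f)|^2
\le\inf_{\hat\vartheta}\sup_{f\in\Theta}\Ex_f|\hat\vartheta-\vartheta(f)|^2
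\le C\,T^{-\frac{2k+1}{2k+4}} .
\]
\end{theorem}

Both proofs rest on a bound for the Fisher information $i_T(\theta)$ of $X^T$ in a
one-parameter family $f_\theta\in\Theta_0$ of one of two types.
\begin{itemize}
\item[(a)] $f_\theta=g+\theta H''$, where $H\in C_c^\infty((0,A);\RR^2)$.
\item[(b)] $H=(H_1,0)^\top$, where $H_1$ is smooth on $[0,\infty)$, has support in
$[0,A)$ and satisfies $H_1(0)=0$. With $\mu_\theta=\mu-\theta H_1'(0)$,
\[
f_{\theta,1}(u)=\frac{\mu\lambda e^{-\lambda u}+\theta H_1''(u)}{\mu_\theta},\qquad
f_{\theta,2}(u)=\mu_\theta e^{-\mu_\theta u}.
\]
\end{itemize}
In both cases $\int uH''(u)\,\dd u=0$. Thus in (a) the means $m_i$ do not depend on
$\theta$, while in (b)
\begin{equation}
\label{vartheta}
\vartheta(f_\theta)=\frac{\mu_\theta}\mu\,(\lambda,\mu).
\end{equation}

\begin{lemma}
\label{L5}
Let $L\ge A+2$ and $T\ge A+3$. In the case (a),
\[
\sqrt{i_T(\theta)}\le\Bigl(T\int_0^AH(u)^\top\,\II^L(f_\theta,u)\,H(u)\,\dd u\Bigr)^{1/2}
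+C\bigl(\sqrt T\,\|H\|_1+\|H\|_{C^2}\bigr),
\]
where $C$ depends on $L$ but not on $H$. In the case (b) the same bound holds for
$\mu_\theta\sqrt{i_T(\theta)}$.
\end{lemma}

{\bf Proof.} Write $f=f_\theta$. The density of $X^T$ is the integral of
$\Lambda_{[0,T]}$ against the law \eqref{lik}. It is smooth in $\theta$, by the
factorial bounds used in Lemma \ref{L3}. Its score is the conditional expectation
given $X^T$ of the score of \eqref{lik}.

Take a smooth $\chi:\RR\to[0,1]$ with support in $(0,T-A)$, equal to 1 on
$[1,T-A-1]$, with $|\chi'|\le2$. Put
\[
S^\circ=\sum_i\sum_{[s,t]}\frac{\chi(s)H_i''(t-s)-\chi'(s)H_i'(t-s)}{f_i(t-s)}
+\mu_\theta H_1'(0)\int\chi(s)\,{\bf 1}_{\{Y_s=0\}}\,\dd s .
\]
The inner sum is over the sojourns in the state $i$, and the last term is absent in
the case (a). In the case (b), the logarithm of \eqref{lik} equals
\[
\sum\ln\bigl(\mu_\theta f_1(t-s)\bigr)-\mu_\theta\int_0^T{\bf 1}_{\{Y_s=0\}}\,\dd s ,
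\]
summed over the complete sojourns in the state 1, plus end terms whose derivative
in $\theta$ is $O(\|H\|_{C^2})$. Hence the score of \eqref{lik}, multiplied by
$\mu_\theta$ in the case (b), differs from $S^\circ$ by at most $C\|H\|_{C^2}$ times
one plus the number of jumps within distance $A+1$ of $\{0,T\}$. This number has a
bounded second moment. It remains to bound $\Ex[S^\circ|X^T]$ in $L^2$.

Let $\phi$ be a bounded smooth function, with bounded derivatives, of finitely many
integrals $\int\psi\,\dd X$, $\psi\in C_c^\infty(0,T)$. The numerator in $S^\circ$
is $-\partial_s\partial_t[\chi(s)H_i(t-s)]$. Formula \eqref{campbell} and two
integrations by parts on $\{s<t\}$ give
\begin{equation}
\label{parts}
\Ex\,\phi S^\circ=-\nu\sum_i\iint_{s<t}\chi(s)H_i(t-s)\,
\partial_s\partial_t\Ex^i_{s,t}\phi\;\dd s\,\dd t .
\end{equation}
In the case (b) the integration by parts also produces the diagonal term
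$-\nu H_1'(0)\int\chi(s)\,\Ex^1_{s,s}\phi\,\dd s$. It cancels the last term of
$S^\circ$, because $f_2$ is exponential and so
$\nu\Ex^1_{s,s}\phi=\mu_\theta\Ex[\phi;Y_s=0]$.

To compute the derivative, let $s'<s$ and $t'>t$ be the neighbouring jumps and
write
\[
\Ex^i_{s,t}\phi=\int_{-\infty}^s\int_t^\infty f_{i'}(s-s')\,f_{i'}(t'-t)\,
\Psi_\phi(s',s,t,t')\,\dd t'\,\dd s' ,
\]
where $\Psi_\phi$ is the conditional mean of $\phi$ given the four jumps. Moving
$t$ or $s$, with all other jumps fixed, changes the drift of $X$ only near that
point. Therefore $\partial_t\Psi_\phi=b_i\Psi_{D_t\phi}$ and
$\partial_s\Psi_\phi=-b_i\Psi_{D_s\phi}$. Differentiation of the densities and of
the limits of integration produces the measure $\dd f_{i'}$ on the left and
$-\dd f_{i'}$ on the right. By Lemma \ref{L2},
\[
-\nu\,\partial_s\partial_t\Ex^i_{s,t}\phi=\Ex\bigl[b^2R_i^{00}D_sD_t\phi
-b_iR_i^{10}D_t\phi-b_iR_i^{01}D_s\phi+R_i^{11}\phi\bigr],
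\]
with all fields evaluated at $(s,t)$. Put
\[
v^{\alpha\beta}(s,t)=\chi(s)\sum_i(-b_i)^{2-\alpha-\beta}H_i(t-s)\,
R_i^{\alpha\beta}(s,t)
\]
for $0<t-s<A$, and $v^{\alpha\beta}=0$ otherwise. By duality, \eqref{parts} becomes
$\Ex\,\phi S^\circ=\Ex\,\phi\,\xi$, where
\[
\xi={\cal I}_2v^{00}+{\cal I}_1\Bigl(\int v^{10}(s,\cdot)\,\dd s
+\int v^{01}(\cdot,t)\,\dd t\Bigr)+\iint v^{11}.
\]
Hence $\Ex[S^\circ|X^T]=\Ex[\xi|X^T]$. The choice $\phi=1$ shows that
$\iint v^{11}$ has mean zero. Moreover $\Ex\iint(v^{00})^2\le T\int H^\top\II^LH$.
Lemma \ref{L1} now gives the required bound for $(\Ex\xi^2)^{1/2}$. $\square$

We use the van Trees inequality in the following form \cite{GL95}. If $\theta$ has
a smooth compactly supported prior density with Fisher information $i_0$, and
$\psi(\theta)$ is affine, then every estimator $\hat\psi$ has Bayes risk
\begin{equation}
\label{vt}
\Ex\bigl(\hat\psi-\psi(\theta)\bigr)^2\ge\frac{(\psi')^2}{\Ex\,i_T(\theta)+i_0}.
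\end{equation}

{\bf Proof of Theorem \ref{T3}.} We may assume that the components of $\hat f$ lie
in $[0,c_1]$, so that the loss is bounded. Fix $L$ and a small $\eta>0$. Choose
$\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$ and $\int\zeta>1-\eta$. For an
integer $N$ let $x_l=\pi l/N$, where $l$ runs over the integers with
$\eta\le x_l<1$. On $[0,N]$ put
\[
e_l(x)=\sqrt{2/N}\,\sin x_lx,\qquad \psi_l(x)=-x_l^{-2}\,\zeta(x/N)\,e_l(x).
\]
For $0\le m\le k$ we have $\psi_l^{(m+2)}=\zeta(\cdot/N)e_l^{(m)}+O(1/N)$ in $L^2$.
Using also the Riemann--Lebesgue lemma and the convergence of Riemann sums, we fix
$N$ so large that
\begin{gather*}
\|\psi_l\|^2\le x_l^{-4},\qquad \|\psi_l^{(k+2)}\|^2\le(1+\eta)x_l^{2k},\qquad
\int\psi_l''e_l\ge1-\eta,\\
\frac1N\sum_lx_l^{k+4}(1-x_l^k)\le\gamma,\qquad
\frac1N\sum_lx_l^4(1-x_l^k)\ge\frac{2k+5}5\,\gamma-\eta .
\end{gather*}

Put
\[
V^L=\int_0^A\tr\II^L(f^0,u)^{-1}\dd u,\qquad
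h^{2k+5}=\frac{(1+2\eta)\,\gamma V^L}{QT}.
\]
Consider the cells $[u_j,u_j+Nh]$, $u_j=jNh$, which lie in $[0,A]$. Let
$v_{j1},v_{j2}$ be orthonormal eigenvectors of $\II^L(f^0,u_j)$, with eigenvalues
$\sigma_{j1}^{-2},\sigma_{j2}^{-2}$. Then
$\sum_{j,m}\sigma^2_{jm}=(V^L+o(1))/(Nh)$. For $\iota=(j,m,l)$ define
\[
H_\iota(u)=h^{3/2}\,\psi_l\Bigl(\frac{u-u_j}h\Bigr)v_{jm},\qquad
s_\iota^2=\frac{\sigma_{jm}^2x_l^4}{Th^4}\,(x_l^{-k}-1),
\]
and let $f_\theta=f^0+\sum_\iota\theta_\iota H_\iota''$. Under the prior the
variables $\theta_\iota/s_\iota$ are independent. Their common density is smooth
and compactly supported, with mean 0, variance 1 and Fisher information at most
$1+\eta$.

We have $s_\iota=O(h^{k+1/2})$. So $f_\theta-f^0$ vanishes beyond $A$, has
integral zero, and is $O(h^{k-1})$ in the $C^1$ norm. For large $T$, every
$f_\theta$ thus belongs to $\Theta_0$ and is within $\varepsilon$ of $f^0$. The
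variable $\|(f_\theta-f^0)^{(k)}\|^2$ is a sum over the cells of independent terms
of size $O(h)$. Its mean is at most
\[
(1+\eta)h^{-2k}\sum_\iota s_\iota^2x_l^{2k}\le\frac{1+\eta}{1+2\eta}\,Q+o(1).
\]
By Hoeffding's inequality, $f_\theta\notin\Sigma_\varepsilon$ with probability at
most $e^{-c/h}$. It therefore suffices to bound the Bayes risk.

Apply Lemma \ref{L5} to the coordinate $\theta_\iota$, the others being fixed. Here
$\|H_\iota\|^2\le h^4x_l^{-4}$, $\|H_\iota\|_1^2=O(h^5)$ and
$\|H_\iota\|^2_{C^2}=O(h^{-1})=o(Th^4)$. Since $\II^L$ is uniformly continuous, for
large $T$ the information is at most $(1+\eta)Th^4x_l^{-4}\sigma_{jm}^{-2}$, for all
$\theta$ and $\iota$.

The functions $h^{-1/2}e_l((u-u_j)/h)\,v_{jm}$, restricted to their cells, are
orthonormal in $L^2((0,A);\RR^2)$. The corresponding coefficient of $f_\theta$ is
affine in $\theta_\iota$, with slope at least $1-\eta$. By Bessel's inequality and
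\eqref{vt}, the Bayes risk is at least
\[
\frac{(1-\eta)^2}{1+\eta}\sum_\iota\frac{\sigma_{jm}^2x_l^4(1-x_l^k)}{Th^4}
\ge\frac{(1-\eta)^2}{1+\eta}\Bigl(\frac{2k+5}5\,\gamma-\eta\Bigr)\frac{V^L+o(1)}{Th^5}.
\]
Note that $\gamma V^L/(Th^5)=Qh^{2k}/(1+2\eta)$. Multiply by $T^{2k/(2k+5)}$ and
let successively $T\to\infty$, $\eta\to0$ and $L\to\infty$. By Lemma \ref{L3},
$V^L\to V(f^0)$, and the limit is $\Pi(f^0)$. $\square$

{\bf Proof of Theorem \ref{T4}.} Put $h=T^{-1/(2k+4)}$. Use \eqref{rhohat} with
this bandwidth and $S=T$. By \eqref{pointwise}, $\hat\rho_1(0)/b^2$ estimates $\nu$
with mean squared error $O(h^{2k+1})$. Also $X_T/T$ estimates $\bar Y$ with mean
squared error $O(1/T)$. Now
\[
\vartheta=\Bigl(\frac{b\nu}{\bar Y},\frac{b\nu}{b-\bar Y}\Bigr),
\]
and on $\Theta$ the values of $\nu$ and $\bar Y/b$ lie in compact subintervals of
$(0,\infty)$ and $(0,1)$. Truncating the two estimators accordingly and
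substituting them gives the upper bound.

For the lower bound take the family (b) with $H_1(u)=h^{k+3/2}\psi(u/h)$, where
$\psi$ is smooth, $\psi(0)=0$, $\psi'(0)=1$, and $\psi=0$ on $[1,\infty)$. Then
$\|H_1^{(k+2)}\|$ does not depend on $h$, while $\|H_1\|_{C^3}\to0$. So there is
$\theta_0>0$ such that $f_\theta\in\Sigma_\varepsilon$ for $|\theta|\le\theta_0$
and all large $T$. Since $T\|H_1\|^2=\|\psi\|^2$, Lemma \ref{L5} gives
$i_T(\theta)\le C$. By \eqref{vartheta}, the second component of
$\vartheta(f_\theta)$ is $\mu-\theta h^{k+1/2}$. Inequality \eqref{vt} with a fixed
prior on $[-\theta_0,\theta_0]$ gives the lower bound $ch^{2k+1}$. $\square$

\section{Discussions}

At the Markov model of \cite{KK18} the matrix $\II$ is expressed through Wonham
filters. Let $p_j=\Pb(Y_0=y_j)$. Let $\pi^-_j$ be the conditional probability of
$Y_0=y_j$ given the increments of $X$ before 0, and $\pi_j^+$ that of $Y_u=y_j$
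given the increments after $u$. Let $\Psi$ be the fundamental matrix of the Zakai
equation
\[
\dd\Psi=\Psi\begin{pmatrix}-\lambda&\lambda\\ \mu&-\mu\end{pmatrix}\dd t
+\Psi\begin{pmatrix}y_1&0\\0&y_2\end{pmatrix}\dd X_t,\qquad \Psi(0)={\rm Id}.
\]
Then the Bayes formula gives
\[
R_i(u)=\frac{\nu\,\pi^-_{i'}\,\pi^+_{i'}\,\exp\{y_iX_u-y_i^2u/2\}}
{p_{i'}^2\sum_{j,l}\pi_j^-\,\Psi_{jl}(u)\,\pi_l^+/p_l}.
\]

The weights in \eqref{onestep} cannot be dispensed with. The ordinary covariance
corresponds to the single weight 1, for which all four entries of $\II_n$ equal
$b^4\nu^2$. To leading order it carries information only about $f_1+f_2$.

The estimator uses the constants of the class, including $k$ and $Q$; adaptation
to them is not treated here. The function $n(T)$ comes from a diagonal argument and
is not explicit. However, by \eqref{fixedn} every sufficiently large fixed $n$
already gives the optimal rate, with a constant which approaches $\Pi$ as $n$
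grows. The loss is taken over an arbitrary bounded interval. The exact constant for
the loss on the whole half-line remains open.

\end{document}
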